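# Calibrated Recommendations from Gaussian Catalogs: No Stable Algorithm Beats Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation list is *calibrated* when the genres it shows, weighted by the attention each position receives, match the interests of the user. Kleinberg, Ryu and Tardos gave worst-case approximation guarantees for this problem, and observed that greedy selection performs very well on random instances. We solve an average-case version of the problem exactly. In our model, the $N$ items are small independent Gaussian perturbations of a common genre mixture, and attention over the $k$ positions follows any continuous, positive, nonincreasing profile. The ratio $N/k$ tends to infinity at most polynomially fast, the number of genres is proportional to $k\log(N/k)$, and the user's target lies at the scale of an average of $k$ items.

We determine the limiting miscalibration of a top-down greedy algorithm and of the best list. Our main theorem is that, for every such profile, no *stable* (overlap-concentrated) algorithm improves on greedy, whatever its running time, and efficient stable algorithms come arbitrarily close. We also characterize the profiles for which greedy is asymptotically optimal among all lists. Fast enough geometric decay has this property, while uniform attention never does. In this model, decaying attention is what allows near-optimal calibration to be found by stable algorithms.

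## 1 Introduction

A recommender system has to summarize a user's interests in a short list drawn from a large catalog. The usual way to build the list is to fill its positions one at a time. It is natural to ask how much this loses, and whether a more elaborate algorithm could recover the loss.

**Calibration and attention.** Steck [13] proposed judging a list by the distance between its genre distribution and a target distribution inferred from the user's history. Kleinberg, Ryu and Tardos [10] studied this objective when earlier positions receive more attention. For items that are mixtures of genres, they gave a $(1-1/e)$-approximation to the *overlap* between the two distributions. They asked whether better efficient algorithms exist, and they reported that greedy selection came very close to the optimal overlap in random trials.

**Typical instances.** The Hellinger overlap is one minus the squared Hellinger distance. When many lists have overlap near one, a ratio of overlaps cannot tell them apart, although their distances from the target may differ by a large factor. We therefore study the distance itself. On a random catalog there are three values to compare: the value greedy reaches, the value other algorithms can reach, and the value of the best list.

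**The present work: An exact threshold.** We compute all three for Gaussian catalogs, in the asymptotic regime of Section 3, with the second value taken over stable algorithms. Stability means that the overlap between the outputs on two correlated catalogs concentrates. It is the condition under which Huang and Sellke [7] obtained exact algorithmic thresholds for spin glasses, and it holds for algorithms that depend on their input in a suitably Lipschitz way. It places no limit on running time. It does not cover all polynomial-time algorithms, and we claim no lower bound for that class.

**Overview of results.** An instance is described by an attention profile $a$ on $[0,1]$, a number $R$ measuring the amount of choice per genre, and the normalized squared distance $\rho_0$ from the target to the average item. Let $\rho$ solve

$$\rho'(t)=a(t)^2-2a(t)\sqrt{2R\,\rho(t)},\qquad \rho(0)=\rho_0. \tag{1}$$

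In Section 4 we show that the normalized miscalibration of greedy converges to $\rho(1)$.

Section 5 proves the main result, that no stable algorithm gets below $\rho(1)$. Such an algorithm may work on all positions at once and revise its choices freely. We show that its output can nevertheless be divided into small batches, ordered so that each batch corrects the error of the earlier ones no faster than greedy would. A rearrangement argument then shows that the best order is from the top of the list down.

Section 6 gives a variational formula for the best list. For a smooth profile, this value equals $\rho(1)$ exactly when

$$-a'(t)/a(t)\ \ge\ a(t)^2/(2\rho(t))\qquad\text{for all } t\in(0,1].$$

Under uniform attention, for fixed $\rho_0>0$ and large $R$, stable algorithms cannot get below $1/(8R)$, although lists of value at most $e^{\rho_0-2R}$ exist. Under fast enough geometric decay the gap disappears.

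## 2 Related Work

The guarantees for calibration in [10, 13] are worst-case bounds based on submodularity and related inequalities. For sums of concave functions, sharper worst-case ratios appear in [2, 11]. These results do not determine the miscalibration attainable on random catalogs.

After rescaling, our problem is close to encoding with a *sparse regression code*, in which each position has its own pool of Gaussian vectors and attention plays the role of the power allocation. Venkataramanan, Sarkar and Tatikonda [14] showed that a greedy encoder with a particular geometric allocation attains the Gaussian distortion-rate function. Reeves and Venkataramanan [12] analyze greedy encoders more generally and optimize the allocation. Equation (1) is the continuous form of the recursion behind these encoders; Section 4 adds the treatment of a catalog shared by all positions. Optimal encoding with a tuned uniform allocation is analyzed in [15]. In coding the allocation is designed, whereas in recommendation it is imposed by the user. To our knowledge, the stable threshold and the optimum for a general prescribed profile are new. Theorems 2–4 also hold for sparse regression codes, because their constructions use one pool per position.

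Lower bounds from forbidden overlap patterns began with Gamarnik and Sudan [6]. The notion of overlap concentration and the tree of correlated instances are due to Huang and Sellke [7]. Their later work [8] uses the many children of a node to pay for a union bound, an idea that we also use. Huang, Sellke and Sun [9] characterize Lipschitz algorithms for perceptron-type problems on the sphere and the cube through stochastic control. Our outputs have vanishing density, and our proof rests on the order in which individual items become likely to be chosen.

The relation between our two formulas parallels the extended variational principle of [4] and the continuous random energy model studied in [1]. The combination of a weak second-moment bound with concentration in Section 6 goes back to Frieze [5].

## 3 Problem Statement and Main Theorems

### 3.1 Gaussian Catalogs

There are $m+1$ genres, $k$ positions and $N=nk$ items. Throughout,

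$$m\to\infty,\qquad n\to\infty,\qquad n\le m^{O(1)},\qquad \frac{k\log n}{m}\to R\in(0,\infty).$$

We put $c=\sqrt{2R}$ and $\theta=\sqrt{2\log n}$, so that $\theta\sqrt{k/m}\to c$. "With high probability" (w.h.p.) means with probability tending to one.

The attention profile $a:[0,1]\to(0,1]$ is fixed, continuous and nonincreasing. Position $j$ has weight $w_j=a_j/\sum_l a_l$, where $a_j=a(j/k)$. As in [10], a list $\pi$ consists of $k$ distinct items and has genre distribution $q(\pi)=\sum_jw_jq_{\pi_j}$.

Let $\mu$ be a positive distribution over genres, and identify the hyperplane orthogonal to $\sqrt\mu$ isometrically with $\mathbb R^m$. The items and the target are

$$q_i(g)=\mu(g)+\sigma\sqrt{\mu(g)}\,z_i(g),\qquad p(g)=\mu(g)+\bar\sigma\sqrt{\mu(g)}\,y(g).$$

Here the $z_i$ are independent standard Gaussian vectors in $\mathbb R^m$, the noise level satisfies $\sigma^2\log N=o(\min_g\mu(g))$, and $\bar\sigma=\sigma\sqrt k/\sum_la_l$. The vector $y$ is deterministic, with $\|y\|^2/m\to\rho_0\in[0,\infty)$. By conditioning, this covers a user whose target is the average of a history of $h=\Theta(k)$ fresh items; then $\rho_0=(\int a)^2\lim k/h$.

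Let $Z$ be the matrix with columns $z_i$. Encode a list by $x\in[0,1]^N$, with $x_{\pi_j}=a_j$ and all other entries zero. Its **loss** is

$$\mathcal L(\pi)=\frac1m\Big\|y-\frac{Zx}{\sqrt k}\Big\|^2 .$$

W.h.p. all the numbers $q_i(g)$ and $p(g)$ are $(1+o(1))\mu(g)$, so the items and the target are distributions. Moreover $\sum_g(p(g)-q(\pi)(g))^2/\mu(g)=\bar\sigma^2m\mathcal L(\pi)$. Taylor expansion gives, uniformly over lists,

$$1-\sum_g\sqrt{p(g)\,q(\pi)(g)}=(1+o(1))\,\frac{\bar\sigma^2m}{8}\,\mathcal L(\pi).$$

The same holds, with $f''(1)/2$ in place of $1/8$, for every $f$-divergence whose generator is $C^2$ near $1$ with $f''(1)>0$. Thus the loss describes all these measures of miscalibration at once.

### 3.2 Algorithms and Theorems

The **greedy algorithm** starts from $r_0=y$. At step $j$ it chooses the unused item $\pi_j$ that minimizes the norm of $r_j=r_{j-1}-a_jz_{\pi_j}/\sqrt k$. This amounts to filling the empty positions with the average item $\mu$ before comparing with $p$. The greedy rule of [10] leaves those positions empty; when $p=\mu$, the two criteria agree to second order.

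The right side of (1) is nonincreasing in $\rho$. Hence (1) has a unique solution, which is positive on $(0,1]$. For the same reason, if an absolutely continuous $\tilde\rho\ge0$ satisfies the differential equation up to an additive error $\mathrm{err}(t)$, then

$$|\tilde\rho(1)-\rho(1)|\le|\tilde\rho(0)-\rho_0|+\int_0^1|\mathrm{err}|. \tag{2}$$

Define $\mathrm{ALG}=\rho(1)$. All theorems refer to the model of Section 3.1.

**Theorem 1.** *The loss of the greedy algorithm converges in probability to $\mathrm{ALG}$.*

An algorithm is a measurable map from $Z$ to lists, one for each problem size. It may depend arbitrarily on $y$ and the other parameters. For $t\in[0,1]$, let $Z_t=tZ+\sqrt{1-t^2}Z'$, where $Z'$ is an independent copy of $Z$.

**Definition (Stable algorithm).** An algorithm is *stable* if

$$\sup_{t\in[0,1]}\operatorname{Var}\big(\langle x(Z),x(Z_t)\rangle/k\big)\to0 .$$

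By the Gaussian Poincaré inequality, it suffices that $x(Z)/\sqrt k$ be within $o(1)$ in $L^2$ of a map into the unit ball that is $o(1)$-Lipschitz in the Frobenius norm. Randomized algorithms are covered if the condition holds uniformly over their random seeds.

**Theorem 2.** *Let $\varepsilon>0$.*

*(a) Every stable algorithm has loss at least $\mathrm{ALG}-\varepsilon$ w.h.p.*

*(b) Some polynomial-time stable algorithm has loss at most $\mathrm{ALG}+\varepsilon$ w.h.p.*

For a function $\lambda:[0,1]\to(0,\infty)$ bounded away from $0$ and $\infty$, put

$$\Lambda(t)=1+\int_t^1\frac{a^2}{\lambda},\qquad \mathcal P(\lambda)=\frac{\rho_0}{\Lambda(0)}+\int_0^1\frac{a^2}{\Lambda}-c^2\int_0^1\lambda .$$

Let $\mathrm{OPT}$ be the supremum of $\mathcal P(\lambda)$ over *nonincreasing* $\lambda$.

**Theorem 3.** *The minimum loss over all lists converges in probability to $\mathrm{OPT}$.*

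**Theorem 4.** *We have $\mathrm{OPT}=\mathrm{ALG}$ if and only if*

$$\log\frac{a(s)}{a(t)}\ \ge\ \int_s^t\frac{a^2}{2\rho}\qquad\text{for all }0<s<t\le1. \tag{3}$$

**Corollary 5.** *(a) If $a\equiv1$, then $\mathrm{OPT}<\mathrm{ALG}$. Moreover $\mathrm{ALG}\ge\min\{\rho_0,1/(8R)\}$, while $\mathrm{OPT}\le e^{\rho_0-2R}$ whenever $2R\ge\rho_0$.*

*(b) If $\rho_0>0$ and $a(t)=e^{-\gamma t}$ with $\gamma\ge\max\{R,1/(2\rho_0)\}$, then $\mathrm{OPT}=\mathrm{ALG}$.*

### 3.3 Uniform Properties of the Catalog

We use standard Gaussian inequalities from [3, 16]. Unless stated otherwise, implicit constants depend only on $a$, $R$ and $\rho_0$.

**Lemma 6.** *Fix $\beta>0$ and an integer $J$. Let $G$ be an $m\times NJ$ standard Gaussian matrix in which each item owns $J$ columns, and let $G_T$ consist of the columns owned by a set $T$ of items. W.h.p., for every $T$ with $|T|\le\beta k$, we can write*

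$$G_T/\sqrt m=U+E,\qquad\|U^\top U-I\|_{\rm op}=o(1),\qquad\|E\|_F\le c\sqrt\beta+o(1).$$

It will matter that the constant $c\sqrt\beta$ does not depend on $J$.

*Proof.* The matrix $G_T$ has $o(m)$ columns. So with probability at least $1/2$ it lies in the set of matrices whose singular values are all $(1+o(1))\sqrt m$. By Gaussian isoperimetry, its Frobenius distance from this set exceeds $s$ with probability at most $e^{-s^2/2}$. There are at most $(en/\beta)^{\beta k}=e^{(\beta R+o(1))m}$ sets $T$, and a union bound finishes the proof. ∎

Taking $J=1$, w.h.p. every vector $v$ with at most $\beta k$ nonzero entries satisfies

$$\big(1-c\sqrt\beta-o(1)\big)\|v\|\le\frac{\|Zv\|}{\sqrt m}\le\big(1+c\sqrt\beta+o(1)\big)\|v\|. \tag{4}$$

In particular, $\|z_i\|^2=(1+o(1))m$ for all $i$. Also, with $C_0=\sqrt{\rho_0}+c+2$, every $k$-sparse $v\in[0,1]^N$ has $\|y-Zv/\sqrt k\|\le C_0\sqrt m$.

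**Lemma 7.** *Fix $\varepsilon\in(0,1)$. W.h.p., for every unit vector $u$:*

*(a) at most $4k/(c\varepsilon)^2$ items have $\langle z_i,u\rangle>(1+\varepsilon)\theta$;*

*(b) at least $k$ items have $\langle z_i,u\rangle\ge(1-\varepsilon)\theta$.*

*Proof.* For (a), put $\beta=4/(c\varepsilon)^2$. The indicator $v$ of $\lfloor\beta k\rfloor$ such items would have $\|Zv\|/(\sqrt m\|v\|)\ge c\sqrt\beta+2-o(1)$, contradicting (4).

For (b), fix a unit vector $u'$. The number of items with $\langle z_i,u'\rangle\ge(1-\varepsilon/2)\theta$ is binomial, with mean at least $kn^{\varepsilon/2}$ for large $n$. It is at least $2k$ except with probability $\exp(-kn^{\varepsilon/2}/8)=e^{-\omega(m)}$. So w.h.p. this holds throughout an $h$-net of the sphere of size at most $(3/h)^m$, for any fixed $h>0$. Let $u'$ be a net point within $h$ of $u$. If $k$ items had $|\langle z_i,u-u'\rangle|>\varepsilon\theta/2$, then (4) would give $k\varepsilon^2\theta^2/4=O(h^2m)$, which is false for small $h$. ∎

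## 4 The Value of the Greedy Algorithm

*Proof of Theorem 1.* Fix $\varepsilon\in(0,1)$. All columns have squared norm $(1+o(1))m$, and Lemma 7(b) always supplies an unused item. Comparing the greedy choice with that item gives

$$\langle z_{\pi_j},r_{j-1}\rangle\ge(1-\varepsilon)\theta\|r_{j-1}\|-o(\theta\sqrt m).$$

For the reverse inequality, run greedy on the catalog without item $i$. Let $r^{(i)}_j$ be its residuals, and put

$$v_j^{(i)}=\frac{r_j^{(i)}}{\max\{\|r_j^{(i)}\|,\varepsilon\sqrt m\}},\qquad Y_i=\max_j\langle z_i,v_j^{(i)}\rangle .$$

Redefine $Y_i=0$ if the other columns violate (4) for $\beta=1$; w.h.p. this happens for no $i$.

Condition on the other columns, and suppose they satisfy (4). Then $\|v^{(i)}_j-v^{(i)}_l\|^2=O(|j-l|/(\varepsilon^2k))$. The Sudakov–Fernique comparison with Brownian motion gives $\mathbb EY_i=O(1/\varepsilon)$. Since $Y_i$ is $1$-Lipschitz in $z_i$, the excess $\Delta_i=(Y_i-(1+\varepsilon)\theta)^+$ has expectation $o(1/n)$. Hence $\sum_i\Delta_i=o(k)$ w.h.p.

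If $\pi_j=i$, the runs with and without $i$ agree before step $j$. Therefore

$$\langle z_{\pi_j},r_{j-1}\rangle\le\big((1+\varepsilon)\theta+\Delta_{\pi_j}\big)\big(\|r_{j-1}\|+\varepsilon\sqrt m\big).$$

With $u_j=\|r_j\|^2/m$, the two inequalities yield

$$u_j-u_{j-1}=\frac{a_j^2-2ca_j\sqrt{u_{j-1}}}{k}+\varepsilon_j,\qquad\sum_j|\varepsilon_j|=O(\varepsilon)+o(1).$$

In particular $\sum_j|u_j-u_{j-1}|=O(1)$. The linear interpolation of the $u_j$ thus satisfies (1) with integrated error $O(\varepsilon)+o(1)$. Apply (2) and let $\varepsilon\to0$. ∎

## 5 The Threshold for Stable Algorithms

This section proves Theorem 2(a). Part (b) uses a smoothed, blockwise version of greedy and is proved in Appendix A.

### 5.1 Trees of Correlated Catalogs

Take a complete $K$-ary tree of depth $L$ and deterministic numbers $0=t_0\le\dots\le t_L=1$. The integers $K$ and $L$ are constants, and all our estimates are uniform in the $t_\ell$. Write $u\wedge v$ for the depth of the last common ancestor of leaves $u$ and $v$.

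Let $J$ be the number of non-root nodes. For a leaf $v$, let $e^v\in\mathbb R^J$ have entry $\sqrt{t_\ell-t_{\ell-1}}$ at the depth-$\ell$ node on the path to $v$, and zero off this path. Then $\langle e^u,e^v\rangle=t_{u\wedge v}$. With $G$ as in Lemma 6, give leaf $v$ the catalog $Z^v$ with columns

$$z_i^v=G(\mathbf 1_i\otimes e^v),$$

where $\mathbf 1_i$ is the $i$th basis vector of $\mathbb R^N$. Each $Z^v$ is standard Gaussian, and $Z^u$ and $Z^v$ have correlation $t_{u\wedge v}$.

Call a family of lists $(x^v)$, one per leaf, **branching** if there are numbers $0\le\chi_0\le\dots\le\chi_L\le1$, with consecutive differences at most $1/L$, such that

$$|\langle x^u,x^v\rangle/k-\chi_{u\wedge v}|\le1/K\qquad\text{for all leaves }u,v.$$

**Proposition 8.** *For every sufficiently small $\delta>0$ there are $K$ and $L$ such that w.h.p. the following holds. In every branching family, all but an $O(\delta)$ fraction of the lists $x^v$ have loss at least $\mathrm{ALG}-O(\sqrt\delta)$ on their own catalog $Z^v$. Here we assume $\rho_0>0$.*

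*Proof of Theorem 2(a).* We may assume $\rho_0>0$. Indeed, moving $y$ by $h\sqrt m$ changes every $\sqrt{\mathcal L}$ by at most $h$, and $\mathrm{ALG}$ is continuous in $\rho_0$ by (2).

By Hermite expansion, $\chi(t)=\mathbb E\langle x(Z),x(Z_t)\rangle/k$ is a power series with nonnegative coefficients and $\chi(1)\le1$. It is therefore continuous and nondecreasing, and we can choose the $t_\ell$ with $\chi(t_\ell)-\chi(t_{\ell-1})\le1/L$.

Run the algorithm at every leaf. By stability and Chebyshev's inequality, the outputs form a branching family w.h.p. The probability that the algorithm has loss below $\mathrm{ALG}-\varepsilon$ equals the expected fraction of leaves at which it does. For small $\delta$ this is $O(\delta)+o(1)$, and $\delta$ is arbitrary. ∎

### 5.2 Recovering an Order from a Branching Family

Fix the matrices and a branching family. At any node, let $\mathbb E_v$ denote the average over leaves below that node, and write bars for such averages. Put $\zeta=2/\sqrt K$.

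**Lemma 9.** *At every node, each of $x^v/\sqrt k$, $e^v$ and $x^v\otimes e^v/\sqrt k$ has covariance of operator norm at most $\zeta$. The means $\bar x$ at a node and $\bar x'$ at one of its children satisfy $\|\bar x-\bar x'\|^2\le(1/L+8/K)k$. At the root, $\|\bar e\|^2\le1/K$.*

*Proof.* The covariances vanish at a leaf, so take a node of depth $\ell<L$. Let $\xi,\xi'$ be independent copies of one of the three vectors. Centering a kernel in both variables is an orthogonal projection in $L^2$. So for any constant $b$,

$$\|\operatorname{Cov}\xi\|_F^2=\mathbb E\langle\xi-\bar\xi,\xi'-\bar\xi\rangle^2\le\mathbb E(\langle\xi,\xi'\rangle-b)^2 .$$

With probability $1-1/K$, the two leaves lie below different children. Their inner product is then within $1/K$ of $b=\chi_\ell$, $t_\ell$ or $\chi_\ell t_\ell$, respectively. Otherwise it is within $1$ of $b$. The right side is thus at most $K^{-2}+K^{-1}\le\zeta^2$.

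Similarly, $\|\bar x\|^2/k$ and $\langle\bar x,\bar x'\rangle/k$ are within $2/K$ of $\chi_\ell$, and $\|\bar x'\|^2/k$ is within $2/K$ of $\chi_{\ell+1}$. This gives the second claim. The third follows from $t_0=0$. ∎

For a set $H$ of items, let $x_H$ be $x$ with the entries outside $H$ set to zero, and let $r^v=y-Z^vx^v_H/\sqrt k$. Call an item $i\notin H$ of the list at $v$ **lucky for $H$** if

$$\langle z_i^v,r^v\rangle>\theta\big(\|r^v\|+\delta\sqrt m\big).$$

A lucky item corrects the error left by $H$ faster than a greedy choice would. The next lemma confines most lucky items to a set whose size does not grow with the bound on $|H|$.

**Lemma 10.** *For each $\delta\in(0,1)$ there is $\beta$ with the following property. Given $D\ge1$ and $\gamma>0$, let $K$ be sufficiently large and let $L$ be any constant. Then w.h.p., for every branching family, every node and every $H$ with $|H|\le Dk$, there is a set $Q$ disjoint from $H$ such that*

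$$|Q|\le\beta k,\qquad\mathbb E_v\,\#\{i\notin Q:\ i\text{ is lucky for }H\}\le\gamma k .$$

*At the root, $Q$ may be taken to be empty.*

We also need to know that no order of the positions is better than top-down.

**Lemma 11.** *Let $\rho_0>0$ and let $\delta$ be sufficiently small. Partition the positions into $B$ ordered groups. Let $\alpha_b$ and $\nu_b$ be the sums of $a_j/k$ and of $a_j^2/k$ over group $b$, and suppose that every $\alpha_b\le2\delta$. If nonnegative numbers $u_b$ and $\varepsilon_b$ satisfy $u_0=\rho_0+o(1)$ and*

$$u_b\ge u_{b-1}+\nu_b-2c\,\alpha_b\sqrt{u_{b-1}}-\varepsilon_b, \tag{5}$$

*then $u_B\ge\mathrm{ALG}-\sum_b\varepsilon_b-O(\delta)-o(1)$.*

We first deduce the proposition, and then prove these two lemmas.

*Proof of Proposition 8.* Take $\beta$ from Lemma 10. Choose $M\ge1/a(1)$ and $L$ so that

$$\beta/M+\sqrt{2\beta/L}\le a(1)\delta^6/2. \tag{6}$$

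Then choose $K\ge8L$ so large that $LM\zeta\le\delta^3$ and Lemma 10 applies with $D=5M$ and $\gamma=\delta^6/2$. Fix matrices for which Lemma 10 holds and for which (4) holds at every leaf, with sparsities $k$ and $2\delta k/a(1)$. From now on, the only randomness is a uniformly random leaf $v$, revealed one level at a time. We write $x=x^v$.

**Step 1: Forming batches.** Let $X_\ell$ be the mean of $x$ given the first $\ell$ levels. This is a martingale ending at $x$. Let $\tau_i$ be the first level at which $X_\ell(i)\ge1/M$, or $\infty$ if there is none. Every item of the final list has $\tau_i\le L$.

Sort the items with finite $\tau_i$ lexicographically by $(\tau_i,i)$, and give item $i$ the *mass* $X_{\tau_i}(i)\in[1/M,1]$. Cut this sequence into batches $S_1,S_2,\dots$, closing a batch as soon as its mass reaches $\delta k$. The last nonempty batch may remain open. Each batch has mass at most $\delta k+1$ and at most $M(\delta k+1)$ items.

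Put $B=\lceil3/\delta\rceil$ and $H_b=S_1\cup\dots\cup S_b$. Then $|H_b|\le5Mk$ for $b\le B$. The batch containing item $i$ is known at level $\tau_i$.

**Step 2: Each batch holds a small part of the list.** We have

$$\sum_{i\in S_b}x_i-\operatorname{mass}(S_b)=\sum_{\ell=1}^L\ \sum_{i\in S_b:\ \tau_i<\ell}\big(X_\ell(i)-X_{\ell-1}(i)\big).$$

The inner index set is known at level $\ell-1$, so the inner sums are martingale differences. The conditional covariance of $X_\ell$ is dominated by that of $x$. By Lemma 9, each difference therefore has second moment at most $\zeta k\cdot M(\delta k+1)$.

By Chebyshev's inequality, with probability $1-O(LM\zeta/\delta^2)=1-O(\delta)$, the displayed quantity is at most $\delta k/2$ in absolute value for all $b\le B$. On this event, $\alpha_b:=\sum_{i\in S_b}x_i/k$ is at most $2\delta$, and it is at least $\delta/2$ if $S_b$ is closed. Since $\sum_b\alpha_b\le1$, the batch $S_B$ is not closed. Hence $H_B$ contains the whole list.

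**Step 3: Few items are lucky.** Let $\ell_b$ be the level at which $S_b$ closes, with $\ell_0=0$, and with $\ell_b=L$ if it never closes. This is a stopping time, and the node reached at that time determines $H_b$. Apply Lemma 10 at this node with $H=H_b$.

If $\ell_b=0$, then $Q$ is empty. Otherwise write $\ell=\ell_b$. Every item outside $H_b$ has $\tau_i\ge\ell$, and so $X_{\ell-1}(i)<1/M$. By Lemma 9,

$$\sum_{i\in Q}X_\ell(i)\le\frac{|Q|}M+\sqrt{|Q|}\,\|X_\ell-X_{\ell-1}\|\le\Big(\frac\beta M+\sqrt{\frac{2\beta}L}\Big)k .$$

Item $i$ belongs to the list with conditional probability at most $X_\ell(i)/a(1)$. By (6), the expected number of items that are lucky for $H_b$ is at most $\delta^6k$. By Markov's inequality, with probability $1-O(\delta)$ there are at most $\delta^4k$ such items for every $b<B$.

**Step 4: Following the residual.** Take a leaf at which the conclusions of Steps 2 and 3 hold. Put $r_b=y-Z^vx_{H_b}/\sqrt k$, $u_b=\|r_b\|^2/m$ and $\nu_b=\|x_{S_b}\|^2/k$. Then

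$$u_b=u_{b-1}+\frac{\|Z^vx_{S_b}\|^2}{km}-\frac2{m\sqrt k}\sum_{i\in S_b}x_i\langle z_i^v,r_{b-1}\rangle .$$

The vector $x_{S_b}$ has at most $2\delta k/a(1)$ nonzero entries, so by (4) the middle term is at least $(1-O(\sqrt\delta))\nu_b$. In the subtracted term, the items that are not lucky for $H_{b-1}$ contribute at most

$$2(c+o(1))\,\alpha_b\big(\sqrt{u_{b-1}}+\delta\big).$$

The restriction of $x$ to the lucky items has norm at most $\delta^2\sqrt k$, so by (4) they contribute $O(\delta^2)$.

Thus (5) holds with $\varepsilon_b=O(\sqrt\delta\,\nu_b+\delta\alpha_b+\delta^2)$, and these errors sum to $O(\sqrt\delta)$. Since $u_B$ is the loss of the list, Lemma 11 completes the proof. ∎

### 5.3 Proofs of the Two Lemmas

*Proof of Lemma 10.* Put $\varepsilon=\delta/(2C_0)$ and $\beta=4/(c\varepsilon)^2$. In this proof, $C$ denotes constants that may depend on $\delta$ and $D$, but not on $K$ or $L$. There are finitely many nodes, so it suffices to treat one.

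**Step 1: The leaves share their lucky items.** We show that some set $W$, disjoint from $H$ and of size at most $Dk/\varepsilon$, contains all but $o(k)$ of the lucky items of every leaf.

Round the entries of $x_H^v$ down to multiples of $1/\lceil\log n\rceil$, and let $\tilde r^v$ be the resulting residual. By (4), $\|r^v-\tilde r^v\|=o(\sqrt m)$, and the squares $\langle z^v_i,r^v-\tilde r^v\rangle^2$ sum to $o(m^2)$ over the items of the list. So all but $o(k)$ lucky items satisfy

$$\langle z_i^v,\tilde r^v\rangle>\theta\big(\|\tilde r^v\|+\delta\sqrt m/2\big)\ge(1+\varepsilon)\theta\|\tilde r^v\| .$$

Let $W$ consist of all $i\notin H$ for which $\langle z_i^v,\tilde r^v\rangle>(1+\varepsilon)\theta\|\tilde r^v\|$ at some leaf $v$.

Fix $H$ and the rounded vectors, and condition on $G_H$. This determines every $\tilde r^v$. Items outside $H$ then belong to $W$ independently, each with probability at most $K^Ln^{-1-2\varepsilon}$. Consequently

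$$\Pr[|W|>Dk/\varepsilon]\le(eK^Ln^{-2\varepsilon})^{Dk/\varepsilon}=n^{-2Dk+o(k)}.$$

There are at most $(en)^{Dk}$ choices of $H$, and at most $(\log n+2)^{DkK^L}=n^{o(k)}$ choices of the rounded vectors. A union bound proves the claim.

**Step 2: On $W$, the inner products barely depend on the leaf.** Lemma 6, applied to $T=H\cup W$, gives $\|G_T\|_{\rm op}\le C\sqrt m$ and

$$G_T^\top G_T/m=I+\Gamma_1+\Gamma_2,\qquad\|\Gamma_1\|_F\le C,\qquad\|\Gamma_2\|_{\rm op}=o(1).$$

Let $\xi^v=x_H^v\otimes e^v/\sqrt k$, so that $r^v-\bar r=-G(\xi^v-\bar\xi)$. The vector $\xi^v$ is a coordinate projection of the third vector in Lemma 9, so its covariance has operator norm at most $\zeta$. For $i\in W$, write

$$\langle z_i^v,r^v\rangle=\langle\bar z_i,\bar r\rangle+\langle z_i^v-\bar z_i,\bar r\rangle+\langle z_i^v,r^v-\bar r\rangle. \tag{7}$$

For the second term, the covariance bound for $e^v$ gives

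$$\mathbb E_v\sum_{i\in W}\langle z_i^v-\bar z_i,\bar r\rangle^2\le\zeta\|G_W^\top\bar r\|^2\le C\zeta m^2 .$$

For the third term, the vectors $\mathbf 1_i\otimes e^v$ with $i\in W$ are orthonormal. They are orthogonal to $\xi^v-\bar\xi$, because $W$ and $H$ are disjoint. Bessel's inequality gives

$$\mathbb E_v\sum_{i\in W}\langle z_i^v,r^v-\bar r\rangle^2\le m^2\,\mathbb E_v\|(\Gamma_1+\Gamma_2)(\xi^v-\bar\xi)\|^2\le(C\zeta+o(1))m^2 .$$

Since $m/\theta^2=O(k)$, the last two terms of (7) sum to more than $\delta\theta\sqrt m/4$ for at most $(C\zeta+o(1))k$ items on average.

Next, let $u$ be a unit vector with $\langle\bar r,u\rangle=\|\bar r\|$. Then $\mathbb E_v\langle r^v-\bar r,u\rangle^2\le\zeta\|G_H^\top u\|^2\le C\zeta m$. So $\|r^v\|\ge\|\bar r\|-\delta\sqrt m/4$ at all but a $C\zeta$ fraction of the leaves, and each exceptional leaf has at most $k$ lucky items.

It follows that, on average, all but $(C\zeta+o(1))k$ lucky items lie in

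$$Q=\big\{i\in W:\ \langle\bar z_i,\bar r\rangle>\theta(\|\bar r\|+\delta\sqrt m/2)\big\}.$$

**Step 3: The set $Q$ is small.** The vector $\bar e$ is deterministic and has norm in $(0,1]$. So the vectors $\bar z_i/\|\bar e\|$ form a standard Gaussian catalog. Since $\|\bar r\|\le C_0\sqrt m$, each $i\in Q$ has $\langle\bar z_i/\|\bar e\|,u\rangle>(1+\varepsilon)\theta$. Lemma 7(a) gives $|Q|\le\beta k$.

At the root we also have

$$|Q|\,\theta^2\delta^2m/4\le\sum_{i\in W}\langle\bar z_i,\bar r\rangle^2\le\|\bar e\|^2\,\|G_W^\top\bar r\|^2\le Cm^2/K .$$

Thus $|Q|\le Ck/K$ there, and these items can be added to the error term. Taking $K$ large proves the lemma. ∎

*Proof of Lemma 11.* Define $s_b$ by $\int_0^{s_b}a=\alpha_1+\dots+\alpha_b$. Since $\sum_ja_j/k$ lies within $1/k$ below $\int_0^1a$, we have $1-o(1)\le s_B\le1$. Put $\nu_b^*=\int_{s_{b-1}}^{s_b}a^2$ and $u_b^*=\rho(s_b)$.

For a given total attention, the total squared attention is largest when it is taken from the top of the list. Hence $F_b:=\sum_{b'\le b}(\nu_{b'}-\nu^*_{b'})\le0$ for all $b$. Also $F_B=-o(1)$.

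The function $\rho$ is Lipschitz and bounded away from zero, so

$$u_b^*=u_{b-1}^*+\nu_b^*-2c\,\alpha_b\sqrt{u^*_{b-1}}+O(\delta\alpha_b).$$

Subtract this from (5), and bound $\sqrt{u_{b-1}}$ above by the tangent at $u_{b-1}^*$. This gives

$$u_b-u_b^*\ge\kappa_b(u_{b-1}-u^*_{b-1})+(F_b-F_{b-1})-\varepsilon_b-O(\delta\alpha_b),$$

where $\kappa_b=1-c\alpha_b/\sqrt{u^*_{b-1}}$ lies in $[0,1]$ for small $\delta$. Unrolling the recursion gives step $b$ the weight $\Pi_b=\prod_{b'>b}\kappa_{b'}$, which is nondecreasing in $b$ and at most one. Finally,

$$\sum_b\Pi_b(F_b-F_{b-1})=F_B-\sum_{b<B}(\Pi_{b+1}-\Pi_b)F_b\ge-o(1),$$

and $u_B^*=\mathrm{ALG}+o(1)$. ∎

## 6 The Best List and the Role of Decay

### 6.1 Proof of Theorem 3

**Reduction to blocks.** Divide the positions into $B$ equal consecutive blocks; rounding $k/B$ affects only $o(1)$ terms. Replace $a$ by the step function equal to $a(b/B)$ on block $b$. As $B\to\infty$, the ratio of the two profiles tends to one uniformly.

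By (4), the change in $\sqrt{\mathcal L}$ then tends to zero uniformly over lists. The first two terms of $\mathcal P(\lambda)$ sum to at most $\rho_0+1$, and they change by a factor tending to one uniformly in $\lambda$. For a fixed nonincreasing $\lambda$, passing to its step approximation also has a vanishing effect, by dominated convergence. It therefore suffices to prove two statements for a step profile:

(i) W.h.p. $\min\mathcal L\ge\mathcal P(\lambda)-o(1)$, for each nonincreasing $\lambda$ that is constant on blocks.

(ii) W.h.p. $\min\mathcal L\le\mathrm{OPT}+o(1)$.

By rotation invariance and the triangle inequality, we may take $y=\sqrt{\rho_0}\,(1,\dots,1)$. Put $\omega_b=a(b/B)/\sqrt B$. For a list and a row of $Z$, let $\xi_b$ be $\sqrt{B/k}$ times the sum of the entries selected in block $b$, and let

$$r_b=\sqrt{\rho_0}-\sum_{b'\le b}\omega_{b'}\xi_{b'}.$$

For a fixed list, the rows give $m$ independent vectors $\xi\sim N(0,I_B)$, and the loss is the average of $r_B^2$ over the rows.

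**An identity.** Let $\lambda$ take the value $\lambda_b>0$ on block $b$, and define

$$V_b(r)=\frac{r^2}{\Lambda(b/B)}+\int_{b/B}^1\frac{a^2}\Lambda,\qquad\psi_b=\frac{V_{b-1}(r_{b-1})-V_b(r_b)}{2\lambda_b}.$$

For scalars $\lambda,\Lambda>0$ and a standard normal variable $\xi$,

$$-2\lambda\log\mathbb E\exp\Big(-\frac{(r-\omega\xi)^2}{2\lambda\Lambda}\Big)=\frac{r^2}{\Lambda+\omega^2/\lambda}+\lambda\log\Big(1+\frac{\omega^2}{\lambda\Lambda}\Big).$$

This shows that $\mathbb E[e^{\psi_b}\mid\xi_1,\dots,\xi_{b-1}]=1$. Telescoping gives

$$r_B^2+2\sum_b\lambda_b\psi_b=\mathcal P(\lambda)+c^2\int_0^1\lambda. \tag{8}$$

Neither fact uses monotonicity of $a$ or $\lambda$.

**Proof of (i).** Let $\bar\psi_b$ be the average of $\psi_b$ over the rows. The sets of items in the first $b$ blocks can be chosen in at most $e^{(Rb/B+o(1))m}$ ways. By Markov's inequality and a union bound, w.h.p. every list satisfies $\sum_{b'\le b}\bar\psi_{b'}\le Rb/B+o(1)$ for all $b$. Since $\lambda$ is nonincreasing, summation by parts gives $2\sum_b\lambda_b\bar\psi_b\le c^2\int\lambda+o(1)$. Now average (8) over the rows.

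**Proof of (ii).** For a nondegenerate Gaussian law $P=N(h,\Sigma)$ on $\mathbb R^B$ and a nonempty $S\subseteq[B]$, let

$$I_S(P)=\tfrac12\big(\|h_S\|^2+\operatorname{tr}\Sigma_S-|S|-\log\det\Sigma_S\big).$$

This is the relative entropy of the marginal on $S$ with respect to the standard Gaussian. Define

$$V^*=\inf\big\{\mathbb E_P\,r_B^2:\ I_S(P)\le R|S|/B\text{ for all }S\big\}. \tag{9}$$

We show that $V^*\le\mathrm{OPT}$, and then that lists with loss near $V^*$ exist.

*Step 1: Duality.* The program (9) is convex in $(h,\Sigma)$, and the standard Gaussian is strictly feasible. Hence there are multipliers $\kappa_S\ge0$ with

$$V^*=\inf_P\Big[\mathbb E_Pr_B^2+2\sum_S\kappa_S\big(I_S(P)-R|S|/B\big)\Big].$$

Fix $\varepsilon>0$ and put $\lambda_b=\varepsilon+\sum_{S\ni b}\kappa_S$. Reorder the blocks so that $\lambda$ is nonincreasing. Let $\hat a$ be the reordered profile and $\hat{\mathcal P}$ its functional.

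Take $P$ to have density $\exp(\sum_b\psi_b)$ with respect to $N(0,I_B)$, where the $\psi_b$ are defined for $\hat a$. This law is Gaussian. The number $\mathbb E_P\psi_b\ge0$ is the conditional relative entropy of $\xi_b$ given all earlier coordinates. By the chain rule and convexity of relative entropy, $I_S(P)\le\sum_{b\in S}\mathbb E_P\psi_b$. So (8) gives $V^*\le\hat{\mathcal P}(\lambda)+c^2\varepsilon$.

It remains to check that $\hat{\mathcal P}(\lambda)\le\mathcal P(\lambda)$. Let $A=\int a^2$, and for $s\in[0,A]$ define $t(s)$ by $\int_{t(s)}^1\hat a^2=s$. Changing variables,

$$\hat{\mathcal P}(\lambda)=\frac{\rho_0}{\ell(A)}+\int_0^A\frac{ds}{\ell(s)}-c^2\int_0^1\lambda,\qquad\ell(s)=1+\int_0^s\frac{ds'}{\lambda(t(s'))}.$$

Among all orderings of the profile, the nonincreasing one minimizes $t(s)$ for every $s$. Since $\lambda$ is nonincreasing, it also minimizes $\ell(s)$, and so it maximizes the functional. Letting $\varepsilon\to0$ gives $V^*\le\mathrm{OPT}$.

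*Step 2: Existence.* Fix a feasible $P$ with $\mathbb E_Pr_B^2\le V^*+\varepsilon$. Split the catalog into $k$ pools of $n$ items, and consider the $n^k$ lists that fill position $j$ from pool $j$. For such a list, let $\Phi_\pi$ be the product over rows of the density of $P$ with respect to $N(0,I_B)$. For $U\subseteq[k]$, let $\Phi_{\pi,U}$ be the conditional expectation of $\Phi_\pi$ given the columns used in the positions $U$.

Suppose that $U$ contains a fraction $s_b$ of block $b$, and put $D=\operatorname{diag}(s_b)$. Tilt the law of $Z$ by $\Phi_\pi$. In each row, the normalized block sums over $U$ then have law

$$P_s=N\big(D^{1/2}h,\ I+D^{1/2}(\Sigma-I)D^{1/2}\big),$$

where coordinates with $s_b=0$ are ignored. The variable $\Phi_{\pi,U}$ is the product over rows of the density of $P_s$ with respect to the standard Gaussian. The relative entropy of $P_s$ is

$$I(s)=\tfrac12\Big(\sum_bs_b(h_b^2+\Sigma_{bb}-1)-\log\det\big(I+D(\Sigma-I)\big)\Big).$$

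The determinant is positive and affine in each $s_b$, so $I$ is convex in each coordinate. At the vertices of the cube, $I$ takes the values $I_S(P)$ and $0$. Feasibility of $P$ therefore implies $I(s)\le R\sum_bs_b/B=R|U|/k$.

Let $\mathcal E_\pi$ be the event that

$$\mathcal L(\pi)\le V^*+2\varepsilon\qquad\text{and}\qquad\Phi_{\pi,U}\le e^{m(R|U|/k+\varepsilon)}\ \text{ for all }U.$$

The log-densities of the $P_s$ are quadratic polynomials with uniformly bounded coefficients. By Bernstein's inequality, each condition fails with probability $e^{-\Omega(m)}$ under the tilted law. There are $2^k+1=e^{o(m)}$ conditions, so $\mathbb E[\Phi_\pi\mathbf 1_{\mathcal E_\pi}]\to1$.

Put $Y=n^{-k}\sum_\pi\Phi_\pi\mathbf 1_{\mathcal E_\pi}$. If $\pi$ and $\pi'$ agree exactly in the positions $U$, then

$$\mathbb E[\Phi_\pi\mathbf 1_{\mathcal E_\pi}\Phi_{\pi'}]=\mathbb E[\Phi_\pi\mathbf 1_{\mathcal E_\pi}\Phi_{\pi,U}]\le e^{m(R|U|/k+\varepsilon)}.$$

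Hence $\mathbb EY^2\le\sum_Un^{-|U|}e^{m(R|U|/k+\varepsilon)}\le e^{\varepsilon m+o(m)}$. By Cauchy–Schwarz,

$$\Pr[\min\mathcal L\le V^*+2\varepsilon]\ge e^{-\varepsilon m-o(m)}.$$

The function $\min\sqrt{\mathcal L}$ is $m^{-1/2}$-Lipschitz in $Z$. Gaussian concentration forces it to be at most $\sqrt{V^*+2\varepsilon}+\sqrt{2\varepsilon}+o(1)$ w.h.p. Letting $\varepsilon\to0$ proves (ii). ∎

### 6.2 When the Gap Closes

*Proof of Theorem 4.* Given $\lambda$, put $\phi=1/\Lambda$. Then $\phi(1)=1$ and $\phi'=a^2\phi^2/\lambda$. Integrating $(\rho\phi)'$ and using (1) gives

$$\mathrm{ALG}-\mathcal P(\lambda)=\int_0^1\frac{(c\lambda-a\sqrt\rho\,\phi)^2}{\lambda}=\int_0^1\frac{(\sqrt\rho\,\phi'-ca\phi)^2}{\phi'}. \tag{10}$$

On $(0,1]$, define

$$\phi_*(t)=\exp\Big(-\int_t^1\frac{ca}{\sqrt\rho}\Big),\qquad\lambda_*=\frac{a\sqrt\rho\,\phi_*}{c}.$$

By (1), the logarithmic derivative of $\sqrt\rho\,\phi_*$ is $a^2/(2\rho)$. So (3) says exactly that $\lambda_*$ is nonincreasing. In that case $\lambda_*$ is bounded away from $0$ and $\infty$. Its associated function $\Lambda$ is $1/\phi_*$, and (10) gives $\mathcal P(\lambda_*)=\mathrm{ALG}$.

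Conversely, suppose that nonincreasing functions $\lambda_\nu$ have $\mathcal P(\lambda_\nu)\to\mathrm{ALG}$. Then $\int\phi_\nu'\le1$, and eventually $c^2\int\lambda_\nu\le\rho_0+1$ because $\mathrm{ALG}>0$. Applying Cauchy–Schwarz to the two forms of (10) gives

$$\int_0^1|\sqrt\rho\,\phi_\nu'-ca\phi_\nu|\to0,\qquad\int_0^1|c\lambda_\nu-a\sqrt\rho\,\phi_\nu|\to0 .$$

Fix $s>0$. The first limit and Grönwall's inequality show that $\phi_\nu\to\phi_*$ uniformly on $[s,1]$. The second then shows that $\lambda_\nu\to\lambda_*$ in $L^1[s,1]$. Hence the continuous function $\lambda_*$ is nonincreasing. ∎

*Proof of Corollary 5.* (a) Condition (3) fails because its left side is zero. The right side of (1) is positive whenever $\rho<1/(8R)$, which gives the bound on $\mathrm{ALG}$. For the bound on $\mathrm{OPT}$, take $B=1$ in (9). The law $N(\sqrt{\rho_0},e^{\rho_0-2R})$ is feasible and has value $e^{\rho_0-2R}$. The claim follows from the existence step above and Theorem 3.

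(b) Put $u=\rho/a^2$. Condition (3) becomes $u\ge1/(2\gamma)$ on $(0,1]$, and (1) becomes $u'=1-2c\sqrt u+2\gamma u$. At $u=1/(2\gamma)$, the right side equals $2-2\sqrt{R/\gamma}\ge0$. Since $u(0)=\rho_0\ge1/(2\gamma)$, the solution never falls below this level. ∎

## 7 Conclusion

For Gaussian catalogs in our regime, one differential equation gives both the performance of greedy calibration and the limit of all stable algorithms. The attention profile decides whether this limit is also the true optimum. Each selected item corrects existing error and adds some error of its own. When attention decays quickly enough, later items are light enough to make the finer corrections that remain. Otherwise better lists exist, but no stable algorithm finds them.

Our proofs use Gaussian items close to a common mixture, and profiles bounded away from zero. It is open whether the same threshold holds for sparse genre tags or for items drawn uniformly from the simplex. It would also be useful to add relevance scores to the objective, and to obtain evidence of hardness against all polynomial-time algorithms through average-case reductions.

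## Appendix A: Deferred Proof from Section 5

*Proof of Theorem 2(b).* As in part (a), we may perturb $y$ and assume $\rho_0>0$.

**The algorithm.** Give each position its own pool of $n$ items, and divide the positions into $B$ equal consecutive blocks, where $B$ is a large constant. Start from $r_0=y$. For each position $j$ in block $b$, score the items of its pool by $\langle z_i,r_{b-1}\rangle/\sqrt m$, and output the item with the highest score. Let $x$ encode the output list.

The residual is updated with a smoothed choice. On pool $j$, let $\tilde x$ be $a_j$ times the probability vector proportional to $\exp((\log n)^2\cdot\text{score})$. Then set $r_b=r_{b-1}-Z\tilde x_{(b)}/\sqrt k$, where $\tilde x_{(b)}$ is the part of $\tilde x$ in block $b$.

**A norm bound.** For $d\in\mathbb R^N$, let $|d|^2$ be the sum over pools of the squared $\ell_1$ norm of $d$ on the pool. Every $d$ is a convex combination of vectors with at most one nonzero entry per pool and Euclidean norm $|d|$. Let $\mathcal G$ be the high-probability event that (4) holds for $\beta=1$. On $\mathcal G$,

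$$\|Zd\|=O(\sqrt m\,|d|). \tag{11}$$

**The loss.** Suppose inductively that $\|r_{b-1}\|^2/m$ converges in probability to a constant $u_{b-1}>0$. The pools of block $b$ are independent of $r_{b-1}$. In each pool, the components of the items along $r_{b-1}$ are therefore independent standard normal variables. Their maximum, divided by $\theta$, tends to one in $L^1$. The gap between the two largest, multiplied by $\theta$, tends to an exponential law, so the gap exceeds $(\log n)^{-2/3}$ with probability $1-o(1)$.

In a pool with such a gap, the smoothed choice puts all but $o(1)$ of its probability on the winner. Thus $|x_{(b)}-\tilde x_{(b)}|=o(\sqrt k)$ w.h.p., and by (11) smoothing changes the residual by $o(\sqrt m)$.

The components of the winners orthogonal to $r_{b-1}$ are independent standard Gaussian vectors. Hence $\|r_b\|^2/m$ converges in probability to

$$u_b=\big(\sqrt{u_{b-1}}-c\,\alpha_b\big)^2+\nu_b>0,$$

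where $\alpha_b$ and $\nu_b$ are the integrals of $a$ and $a^2$ over block $b$. This is the Euler scheme for (1), with additional errors totaling $c^2\sum_b\alpha_b^2=O(1/B)$. By (2), $u_B\to\mathrm{ALG}$ as $B\to\infty$.

**Stability.** Take $Z,Z'\in\mathcal G$ at Frobenius distance $\Delta$, and use primes for the second run. In each pool of block $b$, take the largest absolute difference between the scores in the two runs. By (4) and the bound $\|r'_{b-1}\|=O(\sqrt m)$, the Euclidean norm of these differences is $O(\|r_{b-1}-r'_{b-1}\|+\Delta)$.

The smoothed choice is $2(\log n)^2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Together with (11), this gives

$$|\tilde x_{(b)}-\tilde x'_{(b)}|=O(\log^2n)\big(\|r_{b-1}-r'_{b-1}\|+\Delta\big),$$

$$\|r_b-r_b'\|\le\|r_{b-1}-r'_{b-1}\|+\Delta+O\big(\sqrt{\log n}\big)\,|\tilde x_{(b)}-\tilde x'_{(b)}| .$$

So on $\mathcal G$, the map $Z\mapsto\tilde x/\sqrt k$ has Lipschitz constant $(\log n)^{O(B)}/\sqrt k$. This is $o(1)$ because $n\le m^{O(1)}$. Extend the map to all matrices by Kirszbraun's theorem, and project onto the unit ball. The resulting map is $o(1)$-Lipschitz and within $o(1)$ of $x/\sqrt k$ in $L^2$. Hence the algorithm is stable. ∎
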